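\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Er}{\mathsf{E}_{\mathrm{r}}}
\newcommand{\Ebz}{\mathsf{E}_{\mathrm{BZ}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Optimal Switching Energy of Fully Parallel Coding Circuits
for Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy of fully parallel encoders and decoders is determined up to
constant factors in the Thompson VLSI model in which only switching consumes
energy. Fix a binary symmetric channel with crossover probability in
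$(0,1/2)$, a positive rate below capacity, and a dimension $d\in\{2,3\}$. Let
$N$ be the block length and $f$ the block error probability, where
$2^{-cN}\le f\le1/2$ and $c$ is any constant below the Blokh--Zyablov
exponent. Put $L=\log(N/f)$. Then the least energy is
$\Theta(NL^{1/d}/\log L)$. For exponentially small error in the plane this is
$\Theta(N^{3/2}/\log N)$. It improves Blake's bound
$O(N^{3/2}\log^4N\log\log N)$, and it is smaller than the area-time bound
$N^{3/2}$ against which that result was measured. The least energy is also
found for every limit on the number of clock cycles down to a constant times
$\log L$. For these channels this proves Blake's conjectured time lower bound
in three dimensions. The upper bounds hold on every input and extend to all
discrete memoryless channels. The lower bounds hold for average energy and
extend to those whose transition probabilities are all positive.
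\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eliable} communication forces a coding circuit to move
information over long wires, and a wire draws energy each time its value
changes. This paper asks how much switching is needed to encode and decode a
block of length $N$ with error probability $f$.

Blake \cite{blake} recently studied this question in a Thompson model that
charges, in each clock cycle, for the cells that are active in that cycle. For
binary symmetric channels with sufficiently small crossover probability, he
built planar decoders with energy
$N\sqrt{\log(1/f)}\,\mathrm{polylog}(N)$ that run for
$\sqrt{\log(1/f)}\,\mathrm{polylog}(N)$ cycles. He gave a three-dimensional
version under a layout assumption. His benchmark is the lower bound
$\Omega(N\sqrt{\log(1/f)})$ of Blake and Kschischang \cite{bk}, so the natural
goal would be to remove the polylogarithmic factors.

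We show that one can do better than that. The benchmark is a bound on area
times time, which charges for idle wires too. When only switching is charged,
the optimal energy on a binary symmetric channel in $d\in\{2,3\}$ dimensions
is
\[
\Theta\!\left(\frac{NL^{1/d}}{\log L}\right),\qquad L=\log\frac Nf .
\]
For $d=2$ and $f\le1/N$ this is below the benchmark by a factor of order
$\log L$. More generally, with at most $T$ clock cycles the optimal energy is
$\Theta(N\Phi_d(L,T))$, where
\begin{equation}\label{eq:phi}
\Phi_d(L,T)=
\begin{cases}
(L/T)^{1/(d-1)}, & T\le L^{1/d},\\[4pt]
\dfrac{L^{1/d}}{\log\bigl(2\min(T,L)/L^{1/d}\bigr)}, & T\ge L^{1/d}.
\end{cases}
\end{equation}
This holds once $T$ exceeds a constant times $\log L$, and every decoder needs
$\Omega(\log L)$ cycles. The statements apply to fully parallel encoders and
decoders, at every positive rate below capacity, for $2^{-cN}\le f\le1/2$ with
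$c$ below the Blokh--Zyablov exponent \eqref{eq:bz}. Table~\ref{tab:compare}
shows the case of exponentially small error.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Clock cycles $T$ & Energy\\
\hline\hline
Blake \cite{blake} & $O(N^{1/d}\log^2N\log\log N)$
 & $O(N^{1+1/d}\log^4N\log\log N)$\\
\hline
This paper & from $\Theta(\log N)$ to $N^{1/d}$
 & $\Theta\bigl(N(N/T)^{1/(d-1)}\bigr)$\\
\hline
This paper & $N^{1/d}\log^2N$ & $\Theta(N^{1+1/d}/\log\log N)$\\
\hline
This paper & $N^{1/d+\varepsilon}$ or more, $\varepsilon>0$ fixed
 & $\Theta(N^{1+1/d}/\log N)$\\
\hline
\end{tabular}
\caption{Fully parallel decoding on a binary symmetric channel with
exponentially small error, for $d\in\{2,3\}$.}\label{tab:compare}
\end{table}

The saving comes from timing. A single pulse that may arrive in any one of $h$
cycles carries $\log h$ bits. To profit from this, a decoder must send each
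bit over a long distance only a constant number of times. It must also fit in
linear volume, and it must spend less on counting cycles than it saves on
wires. We meet these requirements with codes that are processed in a constant
number of passes along the axes of an array.

The lower bound must allow for every use of timing, including delays far
longer than $L$. We show that a region of a circuit cannot measure the time
during which nothing in it switches. Hence it can extract only $O(\log L)$
bits from a typical pulse.

\textbf{Note:} Logarithms are to base $2$ unless a base is shown, and
$[r]=\{0,\ldots,r-1\}$. Constants in $O$, $\Omega$ and $\Theta$ may depend on
the channel, the rate and $c$, but not on $N$, $f$ or $T$. The function
$\Phi_d$ is nonincreasing in $T$, and it changes by at most a constant factor
when $L$ and $T$ do.

\section{Paper outline}

Section~\ref{sec:prior} reviews earlier work, and Section~\ref{sec:model}
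fixes the model. Section~\ref{sec:line} defines line programs, the class of
algorithms that our circuits run. Section~\ref{sec:main} states the two main
theorems. Section~\ref{sec:technical} shows how to run a line program with
little switching, Section~\ref{sec:codes} builds the codes, and
Section~\ref{sec:parallel} combines the two to prove the upper bound.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:tight}
collects the consequences and the limitations.

\section{Prior work}\label{sec:prior}

The circuit model goes back to Thompson \cite{thompson}. It was applied to
coding by El Gamal, Greene and Pang \cite{egp} and by Grover, Goldsmith and
Sahai \cite{ggs}. Blake and Kschischang \cite{bk} proved the planar area-time
bounds mentioned above, including the lower bound $\Omega(N\log(1/f)/T)$ for
fast circuits. Grover \cite{grover} charged for bits times distance, and
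\cite{bk} extended this to three dimensions. Grover's model expressly rules
out communicating through silence.

The closest work is \cite{blake}. It notes that repeated values cost nothing
in its model, so that earlier lower bounds might not carry over. It leaves
open the cases of all binary symmetric channels, of rates near capacity and of
encoding, as well as the tradeoff with time, the three-dimensional time bound,
and its layout assumption. We borrow from it the step of running independent
blocks side by side.

Switching energy has been studied for other functions by Lengauer and Mehlhorn
\cite{lm}, Kissin \cite{kissin}, and Aggarwal, Chandra and Raghavan
\cite{acr}. The last of these uses unary encodings to save energy in addition.
The principle that few switches carry little information appears in
\cite{lm,rsh}, and pulse-position signalling is classical \cite{golay}. Our
lower bound combines this principle with the usual cut-and-paste argument and
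with a randomly shifted grid, used at one scale in \cite{grover} and at all
scales by Arora \cite{arora}.

Our codes are assembled from known parts: product codes \cite{elias},
expander codes \cite{ss,bm}, the expander-based redistribution of Alon,
Edmonds and Luby \cite{ael}, Forney's weighted decoding \cite{forney}, and
multilevel concatenation \cite{bz}. Guruswami and Indyk \cite{gi} approached
Forney's exponent in linear sequential time in this way, and Wang and Luo
\cite{wl} did so for the Blokh--Zyablov exponent. The exponent is therefore
not new. Our contribution on this side is a form of the code that can be laid
out with optimal energy.

\section{The Thompson Model with Switching Energy}\label{sec:model}

\subsection{Model description}

We use the model of \cite[Section IV]{blake} in dimension $d\in\{2,3\}$,
stated in terms of the faces between cells.
\begin{enumerate}
\item A circuit is a finite set of unit cells of the $d$-dimensional grid.
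Their number is the \emph{volume} $V$. Each face in use is directed from one
cell to an adjacent cell. In each cycle $t=0,1,\ldots,T$ it carries a value
from a fixed finite alphabet $\Sigma$.
\item In a \emph{wire cell}, each out-face copies a specified in-face within
the same cycle. Wires may branch and cross. Tracing a wire backwards always
leads to a gate or an input node.
\item In a \emph{gate}, the out-faces in cycle $t+1$ are fixed functions of
the in-faces in cycle $t$.
\item An \emph{input node} shows its input symbol from cycle $1$ on. An
\emph{output node} reports the value on its in-face in cycle $T$. The circuit
is \emph{fully parallel}: every input and output symbol has its own node.
These nodes, called \emph{terminals}, may be placed anywhere.
\item The values in cycle $0$ are fixed and do not depend on the input.
\item A face \emph{switches} in cycle $t$ if its value differs from that in
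cycle $t-1$. The \emph{energy} of a run is the total number of switches.
\end{enumerate}
A cell is active in a cycle when one of its in-faces switches. So, up to a
factor $2d$, this is the energy $qVT$ of \cite{blake}, where $q$ is the
average fraction of active cells. We allow a general $\Sigma$ only to
accommodate nonbinary channel symbols. For a binary symmetric channel our
circuits are binary.

\subsection{Layout conventions}\label{subsec:conventions}

We use two standard conventions, each costing a constant factor. First, a cell
may be shared by $O(1)$ wires and gates; magnifying the grid separates them.
Second, a gate may have any bounded number of inputs over any fixed alphabet.
To remove this, replace all gates by levelled binary circuits of one common
depth. One cycle then becomes $O(1)$ cycles and one switch becomes $O(1)$
switches. Our circuits begin in a steady state, disturbed only by the inputs
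and by start signals that rise once, so the replacements can begin in a steady
state too.

We also use the crossbar layout. Any network of $s$ gates fits in a square of
side $O(s)$, with one row for each wire and $O(1)$ columns for each gate.

\subsection{Coding schemes}

Let $W$ be a discrete memoryless channel with finite alphabets $\mathcal X$
and $\mathcal Y$ and capacity $C$, and let $0<R<C$.

\begin{defn}
An \emph{$(N,R,f)$-scheme} is an encoder circuit from $K=\lceil RN\rceil$ bits
to $\mathcal X^N$, together with a decoder circuit from $\mathcal Y^N$ to $K$
bits, whose block error probability over $W$ for a uniform message is at most
$f$. \emph{Average energy} is taken over the message and the noise.
\end{defn}

For an input distribution $p$, Gallager's functions \cite{gallager} are
\[
\mathsf E_0(\rho,p)=-\log\sum_y\Bigl(\sum_xp(x)W(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho},
\qquad
\Er(z,p)=\max_{0\le\rho\le1}\bigl(\mathsf E_0(\rho,p)-\rho z\bigr).
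\]
The function $\Er(z,p)$ is continuous and positive for $0\le z<I(p,W)$, where
$I$ is mutual information. By the \emph{Blokh--Zyablov exponent} we mean
\begin{equation}\label{eq:bz}
\Ebz(R)=\sup_{p}\ \sup_{R<R_1<I(p,W)}
\frac{R_1-R}{\int_0^{R_1}dz/\Er(z,p)} .
\end{equation}
It is positive for every $R<C$.

\section{Line Programs}\label{sec:line}

Fix $k=96$; only the fact that $k$ is a sufficiently large multiple of $6$
matters. We work with arrays of $n=r^k$ symbols from a fixed alphabet $\Gamma$
with $|\Gamma|\ge2$, indexed by \emph{positions} in $[r]^k$, where
$r\to\infty$. A \emph{line} is a set of $r$ positions that differ only in one
coordinate, its \emph{axis}.

\begin{defn}
A \emph{line step} applies one map $\varphi:\Gamma^r\to\Gamma^r$ to all lines
along one axis. The map must have an acyclic circuit of bounded fan-in with
$O(r^2)$ gates and depth $O(\log r)$.
\end{defn}

\begin{defn}
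A \emph{line program} is a sequence of $O(1)$ line steps. Each of its inputs
and outputs is assigned to one position, with $O(1)$ per position. The initial
symbol at a position is a function of the inputs assigned to it, and this
function may depend on the position. Each output is a function of the final
symbol at its position.
\end{defn}

\begin{example}\label{ex:steps}
Applying a fixed map $\Gamma\to\Gamma$ at every position is a line step. If
$g_1,\ldots,g_k$ are permutations of $[r]$, then moving a designated part of
each symbol from position $(u_1,\ldots,u_k)$ to $(g_1(u_1),\ldots,g_k(u_k))$
takes $k$ line steps. We call this a \emph{product permutation}.
\end{example}

\section{Main Theorem Outline}\label{sec:main}

In both theorems $d\in\{2,3\}$, $0<R<C$ and $L=\log(N/f)$.

\begin{thm}[Upper bound]\label{thm:upper}
Let $W$ be any discrete memoryless channel and let $0<c<\Ebz(R)$. There is a
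constant $A$ such that the following holds for all sufficiently large $N$, all
$f\in[2^{-cN},1/2]$ and all $T\ge A\log L$. There is an $(N,R,f)$-scheme whose
encoder and decoder each use at most $T$ cycles and have energy
$O(N\Phi_d(L,T))$ on every input. If $T\ge L^{1/d}$, their volume is $O(N)$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Suppose that all transition probabilities of $W$ are positive, and let $c>0$.
Let $N$ be sufficiently large and $f\in[2^{-cN},1/2]$. If the encoder or the
decoder of an $(N,R,f)$-scheme uses at most $T$ cycles, then that circuit has
average energy $\Omega(N\Phi_d(L,T))$, whatever its volume. Moreover, the
decoder uses $\Omega(\log L)$ cycles.
\end{thm}

\textbf{Proof outline:} For the upper bound, we show that any line program
runs in $O(T)$ cycles with energy $O(n\Phi_d(n,T))$. We then give codes with
exponentially small error whose encoders and decoders are line programs, and
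use copies with $n=\Theta(L)$.

For the lower bound, we cut the circuit into parts with $O(L)$ terminals each.
We record the traffic on the boundary of each part, omitting the cycles in
which the part is idle. This record must nearly always determine the message
bits in the part, or else a change of the noise within one part would cause an
error too often. So the records have total entropy $\Omega(N)$. For a good
choice of the cuts, their total entropy is at most a small multiple of $N$
plus $O(E/\Phi_d(L,T))$, where $E$ is the average energy.

\section{The Main Technical Result: The Line Program Lemma}\label{sec:technical}

\subsection{Lemma statement}

\begin{lem}[Line Program Lemma]\label{lem:machine}
Let $d\in\{2,3\}$, let $r$ be sufficiently large, and let $T\ge\log n$. Every
line program is computed by a $d$-dimensional circuit in $O(T)$ cycles, with
energy $O(n\Phi_d(n,T))$ on every input. The volume is $O(n)$ if
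$T=\Omega(n^{1/d})$.
\end{lem}

The proof occupies the rest of this section.

\subsection{Parameters}

We may assume $T\le rn^{1/d}$. Indeed, $\log r=\Theta(\log n)$, so lowering
$T$ to this value changes $\Phi_d(n,T)$ by a constant factor. Put
\[
T_0=\min(T,n^{1/d}),\qquad \ell=(n/T_0)^{1/(d-1)},\qquad
\beta=\max\bigl(1,\lfloor\log_{|\Gamma|}(T/T_0)\rfloor\bigr),\qquad
h=|\Gamma|^\beta .
\]
The circuit will have side $O(\ell)$, and each pulse will carry $\beta$
symbols. From the definitions,
\begin{equation}\label{eq:par1}
\ell\ge n^{1/d}\ge r^{32},\qquad h=O(T/T_0)=O(r),\qquad \beta=O(\log r),\qquad
\ell/\beta=\Theta(\Phi_d(n,T)).
\end{equation}
Let $\mu=r^{12}$ if $T\ge r^{24}$, and $\mu=1$ otherwise. Put
\[
G=(n/\mu)^{1/d},\qquad \sigma=\lceil\ell/G\rceil,\qquad
g=\lceil T_0/\mu\rceil .
\]
Then $G$ is a power of $r$, and
\begin{equation}\label{eq:par2}
\sigma\ge\max(\mu^{1/d},r^4),\qquad \beta\le\mu,\qquad \mu g\le2T_0,\qquad
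\mu^2+\mu\log r=O(T).
\end{equation}
For $\mu=r^{12}$ these follow from $\ell/G\ge\mu^{1/d}$ and $T_0\ge r^{24}$.
For $\mu=1$ we have $T_0=T$, $\beta=1$ and
$\ell/G=(n^{1/d}/T)^{1/(d-1)}\ge r^4$. Finally,
$G/g\le G\mu/T_0=(\ell/G)^{d-1}$, and so
\begin{equation}\label{eq:tracks}
\lceil G/g\rceil\le\sigma^{d-1}.
\end{equation}

\subsection{The mesh of stations}

The circuit is a mesh of $G^d$ cubes of side $\sigma$, called
\emph{stations}. Each station stores $\mu$ symbols. If $\mu=r^{12}$, the last
twelve coordinates of a position give its address within a station, and we
call these axes \emph{internal}. If $\mu=1$, no axis is internal. The other
coordinates are split into $d$ equal groups, and each group is read in base
$r$ as one coordinate of the station.

A station keeps its symbols on a \emph{tape}, which is a cyclic shift register
of length $\mu$ wound through the cube. The tape is loaded in parallel at the
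start, and the terminals of each position sit beside its tape cell. On a
command, the tape rotates one place in either direction. A rotation costs
$O(\mu)$ switches, including those of the command wire. A tape that is not
being loaded, rotated or written does not switch.

For each line step, each station has a \emph{controller}. It issues the
commands and can read and overwrite one fixed cell of the tape. We will see
that it needs $O(r^3)$ gates. Its crossbar layout therefore has side $O(r^3)$
and $O(r^6)$ cells, and it fits in the station by \eqref{eq:par2}. There are
$O(1)$ line steps, so we may overlay their hardware and run them one after
another on a fixed schedule. Each step leaves the tape in its original
alignment.

For a step along an internal axis, the controller treats its $\mu/r$ lines in
turn. It collects the $r$ symbols of a line during one revolution of the tape,
applies $\varphi$, and writes the result during a second revolution. Allowing
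$O(\log r)$ cycles per rotation for address arithmetic, this takes
$O(\mu^2)=O(T)$ cycles and $O(\mu^2)$ rotations, and it uses $O(r^2)$ gates.

\subsection{The pulse protocol}

Now consider a step along any other axis. A line then occupies one and the
same tape address in $r$ stations, which we call \emph{partners}. Partners lie
in a common row of the mesh, and the rows used in this step are all parallel.

Cut each row into $\lceil G/g\rceil$ groups of at most $g$ consecutive
stations. Give each group a \emph{track}, that is, a straight line of cells
running the whole length of the row. By \eqref{eq:tracks} the tracks can be
disjoint. On the track, place a chain of OR gates, one in each station of the
group, and connect each to the controller of its station. The last gate of the
chain drives a wire along the entire track.

Every station taps, once each, the tracks of the groups that contain its
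partners. It has at most $r$ taps, each of length $O(\sigma)$. We run each tap
in its own cross-section of the station, perpendicular to the row, to a
crossbar column of the controller lying in that cross-section. Thus each cell
is used $O(1)$ times. A track with all its taps has length
$O(G\sigma)=O(\ell)$.

The step consists of $\lceil\mu/\beta\rceil$ phases, each as follows.
\begin{enumerate}
\item Each controller reads the next $\beta$ symbols of its tape, padding in
the last phase if necessary, and regards them as a number $z\in[h]$.
\item The station that is $i$ places from the end of its chain sends a pulse
lasting one cycle, at time $ih+z$ after a common starting cycle. The pulse
appears on the long wire at time $i(h+1)+z+1$. Hence the stations of a group
use disjoint windows of $h$ cycles, and these windows are known in advance.
\item Each controller records the window of each partner, and converts the
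position of the pulse back to $\beta$ symbols.
\item Each controller applies $\beta$ copies of $\varphi$ and writes its own
$\beta$ results over the symbols it read.
\end{enumerate}

A conversion between $\beta$ symbols and a pulse position uses a shift
register of length $h$ and a table with $O(h\beta)$ gates and depth
$O(\log r)$. The schedule does not depend on the data. It needs $O(r)$ timing
signals. Each is produced by $\mathrm{polylog}(r)$ gates, using a binary
counter that advances once every $O(\log r)$ cycles and a delay line for the
remainder. So the controller has $O(rh\beta+r^2\beta)=O(r^3)$ gates, as
claimed.

A phase takes $O(\log r+gh)$ cycles. By \eqref{eq:par1} and \eqref{eq:par2},
the whole step takes $O(\mu\log r+T_0h)=O(T)$ cycles.

\subsection{Counting the switches}

There are three contributions.
\begin{enumerate}
\item \emph{Pulses.} There are $O((n/\mu)\lceil\mu/\beta\rceil)=O(n/\beta)$
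pulses. Outside the controllers, a pulse reaches $O(\ell)$ faces and switches
each at most twice. The total is $O(n\ell/\beta)$.
\item \emph{Controllers.} We charge for every cell in every cycle, which gives
$O(nr^6T/\mu)$. If $\mu=r^{12}$, then $r^6T/\mu\le n^{1/d}/r^5$. If $\mu=1$,
then $r^6T\le r^{30}$. In both cases the total is $O(n\ell/r^2)$.
\item \emph{Tapes.} Each of the $n/\mu$ tapes undergoes $O(\mu^2)$ operations
of cost $O(\mu)$. The total is $O(n\mu^2)=O(n\ell/r^8)$.
\end{enumerate}
Since $\beta=O(\log r)$, the sum is $O(n\ell/\beta)=O(n\Phi_d(n,T))$. The
volume is $O(\ell^d)$, which is $O(n)$ when $T=\Omega(n^{1/d})$. This proves
Lemma~\ref{lem:machine}.\hfill$\blacksquare$

\begin{rem}\label{rem:clock}
The saving does not rely on a free clock. Suppose that we also pay for a clock
wire that switches in every cycle and reaches all controllers and OR gates,
the tapes being clocked only during their operations. Outside the controllers
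this wire has length $O(\sigma)$ per station. It adds
$O(n\sigma T/\mu)=O(n\ell T/(G\mu))$ switches. For both values of $\mu$ we have
$T/(G\mu)\le r^{-5}$, so the bound is unchanged.
\end{rem}

\section{Codes That Are Encoded and Decoded by Line Programs}\label{sec:codes}

\subsection{Two published ingredients}

\begin{lem}[Sipser and Spielman \cite{ss}; see also \cite{bm}]\label{lem:ss}
For every $\varepsilon>0$ there is $\alpha>0$ such that, for all sufficiently
large $r$, there is a binary linear code of length $r$ and dimension at least
$(1-\varepsilon)r$ with the following property. A circuit of bounded fan-in,
size $O(r\log r)$ and depth $O(\log r)$ maps every word within distance
$\alpha r$ of a codeword to that codeword.
\end{lem}

Divisibility conditions on the length are removed by appending $O(1)$ zero
coordinates.

\begin{lem}[Friedman \cite{friedman}]\label{lem:expander}
For every even $\Delta\ge4$ and all sufficiently large $r$, there are $\Delta$
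permutations of $[r]$ whose average permutation matrix is symmetric and has
norm at most $2/\sqrt\Delta$ on the vectors with sum zero.
\end{lem}

The \emph{product code} consists of the binary arrays on $[r]^k$ in which
every line belongs to the code of Lemma~\ref{lem:ss}.

\begin{lem}\label{lem:product}
With $k$ line steps one can encode at least $(1-\varepsilon)^kn$ bits
systematically into the product code. With $k$ line steps one can correct any
$\alpha^kn$ or fewer errors in a word of this code.
\end{lem}
\begin{IEEEproof}
Let $I\subseteq[r]$ be an information set. Put the message on $I^k$ and zeros
elsewhere. Along each axis in turn, replace every line by the codeword that
agrees with it on $I$. This map is linear, so it has size $O(r^2)$ and depth
$O(\log r)$. The steps along different axes commute, so all lines of the
result are codewords.

To correct errors, apply the decoder of Lemma~\ref{lem:ss} along axes
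$1,\ldots,k$. We claim that after $j$ steps, a slice spanned by the first $j$
axes is correct if it began with at most $(\alpha r)^j$ errors. This is
trivial for $j=0$. In a slice of dimension $j+1$ with at most
$(\alpha r)^{j+1}$ errors, at most $\alpha r$ of the $j$-dimensional slices
began with more than $(\alpha r)^j$ errors. So each of its lines along axis
$j+1$ has at most $\alpha r$ errors when it is decoded. The claim follows by
induction.
\end{IEEEproof}

\subsection{The code construction}

\begin{lem}\label{lem:code}
Let $W$ be a discrete memoryless channel, $0<R<C$ and $0<c_1<\Ebz(R)$. There
are constants $b$ and $R'>R$ such that, for all sufficiently large $r$, there
is a random code of length $bn$ with at least $R'bn$ message bits and the
following properties. Its encoder and decoder are always line programs, with
uniform constants. For each message, the error probability averaged over the
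code is at most $2^{-c_1bn}$.
\end{lem}

\begin{IEEEproof}
\emph{Constants.} By \eqref{eq:bz}, choose $c_2>c_1$, $p$ and $R_1<I(p,W)$
with $R_1-c_2\int_0^{R_1}dz/\Er(z,p)>R$. Approximating the integral by a
Riemann sum, choose an integer $J$ and $\varepsilon\in(0,1)$ so that
\[
R':=(1-\varepsilon)^{k+1}\,\frac{R_1}J\sum_{j=1}^J(1-\delta_j-2\varepsilon)>R,
\qquad\text{where}\quad e_j=\Er(jR_1/J,p),\quad\delta_j=c_2/e_j .
\]
Take $\alpha$ from Lemma~\ref{lem:ss}, and an even $\Delta$ with
$4/\Delta\le\varepsilon^2\alpha^k$. The permutations of
Lemma~\ref{lem:expander} give $D=\Delta^k$ product permutations
$\pi_1,\ldots,\pi_D$ of $[r]^k$. Their average matrix is a tensor power of the
matrix in that lemma, so it too has norm at most $2/\sqrt\Delta$ on vectors
with sum zero.

Let $\F$ be a finite field of characteristic $2$ with $|\F|\ge D$, and put
$b=\lceil JD\log|\F|/R_1\rceil$. Take $\F$ so large that $1/b<\varepsilon$ and
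$1/b<c_2-c_1$. Let $\kappa_j=\max(0,\lfloor(1-\delta_j-\varepsilon)D\rfloor)$.

\emph{Encoder.} The message is divided among $J$ levels. Level $j$ is encoded
into $\kappa_j\log|\F|$ words of the product code, so that each position $u$
holds an element of $\F^{\kappa_j}$. Encode this element with a Reed--Solomon
code of length $D$, and move coordinate $t$ of the result to position
$\pi_t(u)$. A level with $\kappa_j=0$ consists of zeros and needs no decoding.

Each position now holds an index $z=(z_1,\ldots,z_J)\in(\F^D)^J$. It transmits
the word $x(z)\in\mathcal X^b$ given by its own table. All letters of all
tables are drawn independently from $p$. A table has constant size, so it can
be part of the initial symbol at its position. By Example~\ref{ex:steps} and
Lemma~\ref{lem:product}, the encoder is a line program. We have
$\kappa_j\ge(1-\delta_j-2\varepsilon)D$ and
$D\log|\F|\ge(1-\varepsilon)bR_1/J$, so there are at least $R'bn$ message
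bits.

\emph{Decoder.} Treat the levels in the order $j=J,\ldots,1$. Let $\rho>0$
attain the maximum that defines $e_j$, and put $s=\rho/(1+\rho)$.
\begin{enumerate}
\item At position $v$, the \emph{candidates} are the indices that agree with
the symbols already found for the levels above $j$. Let $p_1\ge p_2$ be the
two largest likelihoods among them. The position guesses the level-$j$ symbol
of a most likely candidate. It attaches the weight
$\omega_v=\min\bigl(1,s\log(p_1/p_2)/(be_j)\bigr)$, taken to be $1$ if
$p_2=0$.
\item For each $t$, position $u$ fetches from $\pi_t(u)$ the weight and
coordinate $t$ of the guess. It selects a Reed--Solomon codeword with the
largest score $\sum_t\pm\omega_{\pi_t(u)}$, where the sign is positive when
the codeword agrees with the fetched coordinate.
\item The selected elements of $\F^{\kappa_j}$ are corrected by
Lemma~\ref{lem:product}, and then encoded again to give $z_j$ at every
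position.
\end{enumerate}
The weights range over a finite set independent of $r$. Hence the decoder is a
line program.

\emph{Error probability.} Fix the message and a level $j$ with $\kappa_j>0$.
By considering the first level that fails, it suffices to analyse level $j$
when it is given the true symbols of the higher levels. Put $\xi_v=1-\omega_v$
if the candidate chosen at $v$ is the true index $z$, and $\xi_v=1+\omega_v$
otherwise. These variables are independent and lie in $[0,2]$.

Let $y$ be the word received at $v$, and let $\Lambda$ be the largest ratio
$W^b(y|x(z'))/W^b(y|x(z))$ over candidates $z'\ne z$. There are at most
$2^{bjR_1/J}$ candidates. As in \cite{gallager}, Jensen's inequality over the
words $x(z')$ gives
\[
\Ex\,\Lambda^s\le
\Ex\biggl[\sum_{z'\ne z}
\Bigl(\frac{W^b(y|x(z'))}{W^b(y|x(z))}\Bigr)^{\frac1{1+\rho}}\biggr]^\rho
\le2^{\rho bjR_1/J}\,2^{-b\mathsf E_0(\rho,p)}=2^{-be_j}.
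\]
If the true index is chosen, then $p_1/p_2=1/\Lambda$. Otherwise
$p_1/p_2\le\Lambda$. In both cases
$2^{be_j\xi_v}\le\max(1,2^{be_j}\Lambda^s)$, so $\Ex\,2^{be_j\xi_v}\le2$. By
Markov's inequality,
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\sum_v\xi_v>\delta_jn\Bigr)\le2^n\,2^{-c_2bn}.
\end{equation}

Suppose that $\sum_v\xi_v\le\delta_jn$. The values $\xi_v$ have empirical
variance at most $1$. So the local averages $D^{-1}\sum_t\xi_{\pi_t(u)}$ have
empirical mean at most $\delta_j$ and variance at most $4/\Delta$. By
Chebyshev's inequality, at most $4n/(\Delta\varepsilon^2)\le\alpha^kn$ of them
exceed $\delta_j+\varepsilon$.

At any other position $u$, the true Reed--Solomon codeword has score at least
$\sum_t(1-\xi_{\pi_t(u)})\ge\kappa_j$. Two distinct codewords agree in at most
$\kappa_j-1$ coordinates, so their scores add up to at most $2(\kappa_j-1)$.
Hence $u$ selects the true codeword. Lemma~\ref{lem:product} then corrects the
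remaining positions. By \eqref{eq:chernoff}, the total error probability is at
most $J2^{-(c_2-1/b)bn}$, which is at most $2^{-c_1bn}$ for large $r$.
\end{IEEEproof}

\section{Using Parallelization to Prove the Upper Bound}\label{sec:parallel}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:code} with $c<c_1<\Ebz(R)$. Put
$B=\max(1,\lfloor cN/L\rfloor)$. Then $\min(N,L/c)\le N/B\le2L/c$. Since
$\log N\le L\le\log N+cN$, we have $N/B=\Theta(L)$, and this tends to
infinity. Let $r$ be the largest integer with $br^k\le N/B$. Then
$bn=(1-o(1))N/B$, so $n=\Theta(L)$.

Use $B$ copies of the code side by side, and send a fixed letter in the unused
channel positions. The copies carry $(1-o(1))R'N\ge K$ bits, and we set the
surplus bits to zero. Averaged over the tables, the error probability is at
most
\[
B\,2^{-c_1bn}\le B\,2^{-cN/B}.
\]
If $B=1$, this is $2^{-cN}\le f$. Otherwise $cN/B\ge L$, and it is at most
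$N2^{-L}=f$. Fix tables that do at least as well as the average.

Implement each encoder and decoder by Lemma~\ref{lem:machine}, with time
parameter a small constant multiple of $T$, so that it uses at most $T$
cycles. This parameter is at least $\log n$ if $A$ is large. The total energy
is $O(Bn\Phi_d(n,T)+N)=O(N\Phi_d(L,T))$. If $T\ge L^{1/d}$, the total volume
is $O(N)$.
\end{IEEEproof}

\section{The Matching Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix an $(N,R,f)$-scheme and one of its
two circuits. Since $\Phi_d$ is nonincreasing, we may take $T$ to be its exact
number of cycles. Let $E$ be its average energy, and let
$w=\min_{x,y}W(y|x)>0$. The \emph{message nodes} are the inputs of an encoder
or the outputs of a decoder. An \emph{outcome} is a pair $(u,y)$ of a message
and a received word.

We use the following observation twice. Let $S$ be a set of channel positions,
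and let $\mathcal A$ and $\mathcal A'$ be events. If every outcome in
$\mathcal A$ can be moved into $\mathcal A'$ by changing $y$ only on $S$, then
\begin{equation}\label{eq:change}
\Pr(\mathcal A)\le w^{-|S|}\Pr(\mathcal A').
\end{equation}
To see this, condition on $u$ and on $y$ outside $S$. Every value of $y$ on
$S$ then has probability at least $w^{|S|}$.

\subsection{Transcripts without idle time}

Let $P$ be a set of cells. Its \emph{boundary} consists of the faces in use
between $P$ and the other cells. In a given run, a cycle $t\ge2$ is
\emph{idle} for $P$ if no face of a cell of $P$ switches in it. Let
$1=t_1<\cdots<t_\tau$ be the other cycles in $\{1,\ldots,T\}$.

\begin{defn}
The \emph{transcript} of $P$ lists, for $i=1,\ldots,\tau$, the boundary values
in cycle $t_i$ and a flag $\phi_i$. The flag is $1$ if cycle $t_i+1$ exists
and is idle, and $0$ otherwise. The times $t_i$ are not recorded.
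\end{defn}

\begin{lem}\label{lem:paste}
Suppose that two inputs $a$ and $a'$ of the circuit give the same transcript
of $P$. Let $a''$ agree with $a'$ on the input nodes in $P$ and with $a$
elsewhere. Then the outputs on $a''$ are those on $a'$ inside $P$, and those
on $a$ outside $P$.
\end{lem}
\begin{IEEEproof}
Let $t_i$ and $t_i'$ be the non-idle cycles of the two runs, and put
$t_{\tau+1}=T+1$. Give the faces of cells outside $P$ their values from the
run on $a$. For $t_i\le t<t_{i+1}$, give the faces of cells of $P$ the values
that they have in cycle $t_i'$ of the run on $a'$. Use the fixed initial
values in cycle $0$. The two prescriptions agree on the boundary, because the
transcripts agree.

All cells outside $P$ obey their rules, as do the wire cells and input nodes
in $P$. Consider the gates of $P$. Their transition into cycle $t_i$ is the
transition into cycle $t_i'$ of the run on $a'$. For a transition into a cycle
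$t$ with $t_i<t<t_{i+1}$, we have $\phi_i=1$. So cycle $t_i'+1$ is idle in the
run on $a'$, which shows that repeating the values of cycle $t_i'$ obeys the
gate rules.

A run is determined by its input, so we have described the run on $a''$. In
cycle $T$, the faces of $P$ have the values of cycle $t'_\tau$ on $a'$, and
these are the final values of that run.
\end{IEEEproof}

\begin{lem}\label{lem:wake}
If $i<\tau$ and $\phi_i=1$, then some boundary face switches in cycle
$t_{i+1}$.
\end{lem}
\begin{IEEEproof}
Cycle $t_{i+1}-1$ is idle, so no gate of $P$ changes its output in cycle
$t_{i+1}$. No input node does either. Every face of $P$ copies such an output
or a boundary face, and some face of $P$ does switch.
\end{IEEEproof}

\subsection{The transcripts must carry the message}

Let $m=\lfloor\theta L\rfloor$ and $M=2^dm$, where the constant $\theta>0$ is
so small that $Mw^{-M}\le2^{L/2}$. Then $m\to\infty$ and $m=O(N)$. Put
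$T_*=\min(T,m^3)$. Let $\Pi_P$ be the transcript of $P$ if $\tau\le T_*$, and
a special symbol $\bot$ otherwise.

\begin{lem}\label{lem:info}
Partition the circuit into $O(N/m)$ parts, each with at most $M$ terminals.
Then
\[
\sum_PH(\Pi_P)\ge K/2-o(N)-O(E/m^2).
\]
\end{lem}
\begin{IEEEproof}
Call an outcome \emph{exposed at $P$} if it is decoded correctly, but some
other input of the circuit gives the same transcript of $P$ and different
values at the message nodes in $P$. Let $\mathcal A_P$ be the event that
decoding fails and that all wrong bits have their message nodes in $P$. These
events are disjoint, so their probabilities add up to at most $f$. We claim
that
\begin{equation}\label{eq:exposed}
\Pr(\text{exposed at }P)\le w^{-M}\Pr(\mathcal A_P).
\end{equation}
Let $(u,y)$ be exposed at $P$. If the circuit is the decoder,
Lemma~\ref{lem:paste} gives a word $y''$ that differs from $y$ only at input
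nodes in $P$ and has $(u,y'')\in\mathcal A_P$. So \eqref{eq:change} applies.
If the circuit is the encoder, the lemma gives a message $u''\ne u$ that
differs from $u$ only in $P$, and whose codeword differs from that of $u$ in
at most $M$ positions. Since $y$ is decoded as $u$, we have
$(u'',y)\in\mathcal A_P$. Also $\Pr(u'',y)\ge w^M\Pr(u,y)$. The map
$(u,y)\mapsto(u'',y)$ is injective, because $y$ determines $u$. This proves
\eqref{eq:exposed}.

Let $P$ contain $K_P\le M$ message nodes. Estimate their bits from $\Pi_P$ by
running the circuit on any input with that transcript. The estimate is right
unless decoding fails, the outcome is exposed at $P$, or $\Pi_P=\bot$. By
Fano's inequality,
\[
K_P\le H(\Pi_P)+1+fK_P+M\Pr(\text{exposed at }P)+M\Pr(\Pi_P=\bot).
\]
Now sum over $P$. The terms $1$ give $o(N)$, and the terms $fK_P$ give at most
$K/2$. By \eqref{eq:exposed}, the exposure terms give at most
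$2^{L/2}f\le\sqrt N$. Each switch belongs to at most two parts, so the
expected lengths $\tau$ add up to at most $2E+O(N/m)$. Since $\Pi_P=\bot$
implies $\tau>m^3$, Markov's inequality bounds the last terms by
$O(E/m^2)+o(N)$.
\end{IEEEproof}

\subsection{There exists a partition with short transcripts}

\begin{lem}\label{lem:partition}
There is a partition into $O(N/m)$ parts, each with at most $M$ terminals,
such that
\[
\sum_PH(\Pi_P)\le K/4+o(N)+O\bigl(E/\Phi_d(L,T)\bigr).
\]
\end{lem}
\begin{IEEEproof}
\emph{The partition.} Let $\ell_{\max}$ be a power of two exceeding the side
of a cube that contains the circuit. Take the nested grids of cubes of sides
$\ell=1,2,4,\ldots,\ell_{\max}$, all shifted by one vector in
$[\ell_{\max}]^d$ to be chosen later. Visit the cubes in order of increasing
side. \emph{Select} a cube if it contains at least $m$ terminals that lie in
no smaller selected cube. Each selected cube defines a part, consisting of its
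cells that lie in no smaller selected cube. The cells outside all selected
cubes form one more part.

There are at most $(N+K)/m$ selected cubes, and each has side at least
$m^{1/d}$. After a cube has been visited, fewer than $m$ of its terminals lie
outside the selected cubes. A cube has $2^d$ children, and the circuit meets
at most $2^d$ cubes of side $\ell_{\max}$. So every part has at most $M$
terminals.

The boundary of a part lies on the surfaces of its own cube and of the maximal
selected cubes strictly inside it. For the last part, it lies on the surfaces
of the maximal selected cubes. We say that these cubes \emph{border} the part.
Each selected cube borders two parts.

\emph{Describing a transcript.} We describe $\Pi_P$ by a header and by one
table for each cube bordering $P$. The header is $\bot$ or $(\tau,\phi_\tau)$,
so it has entropy $O(\log m)$. The table of a cube of side $\ell$ has $T_*$
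rows and a column for each face on its surface. It thus has
$Z_\ell=2d\ell^{d-1}T_*$ entries. If $\Pi_P\ne\bot$ and a boundary face of $P$
switches in cycle $t_i$, its entry in row $i$ holds its new value and the flag
$\phi_{i-1}$, where $\phi_0=0$. All other entries are blank.

The boundary values can be read from the tables. If row $i\le\tau$ is blank in
all the tables, then $\phi_{i-1}=0$ by Lemma~\ref{lem:wake}. So the header and
the tables determine $\Pi_P$.

An entry has $\nu=2|\Sigma|$ possible nonblank values. For $\lambda\ge0$,
consider the product distribution on tables in which each nonblank value is
$2^{-\lambda}$ times as likely as a blank. Entropy is at most cross-entropy
with respect to this distribution. So a random table with $s$ nonblank entries
has entropy at most
\[
\lambda\,\Ex s+Z_\ell\log(1+\nu2^{-\lambda})
\le\lambda\,\Ex s+2\nu Z_\ell2^{-\lambda}.
\]
Put $\eta=R/(8(1+R))$ and
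$\lambda_\ell=\max\bigl(0,\log(2\nu Z_\ell/(\eta m))\bigr)$. With this choice
the entropy is at most $\lambda_\ell\,\Ex s+\eta m$.

Let $E_\ell$ be the expected number of switches on faces that separate two
grid cubes of side $\ell$. Such a face lies on two of these cubes, and each
selected cube has two tables. Therefore
\begin{equation}\label{eq:tables}
\sum_PH(\Pi_P)\le O\Bigl(\frac{N\log m}m\Bigr)+2\eta(N+K)
+4\sum_{\ell\ge m^{1/d}}\lambda_\ell E_\ell .
\end{equation}
The first term is $o(N)$, and the second is at most $K/4$.

\emph{Choosing the shift.} For a uniformly random shift, a given face
separates two cubes of side $\ell$ with probability $1/\ell$. So for some
shift the last sum in \eqref{eq:tables} is at most
$E\sum\lambda_\ell/\ell$, taken over the powers of two $\ell\ge m^{1/d}$. It
remains to show that $\sum\lambda_\ell/\ell=O(1/\Phi_d(L,T))$.

If $T\le L^{1/d}$, then $T_*=T$, and
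$\lambda_\ell=(d-1)\max(0,\log(\ell/\ell_1))$ for some
$\ell_1=\Theta((L/T)^{1/(d-1)})$. The sum is then $O(1/\ell_1)$, as required.
If $T>L^{1/d}$, the first term has $\ell=\Theta(L^{1/d})$ and
\[
\lambda_\ell\le O(1)+\log(T_*/L^{1/d})
=O\bigl(\log(2\min(T,L)/L^{1/d})\bigr).
\]
Each doubling of $\ell$ adds at most $d-1$ to $\lambda_\ell$, so the sum is
again $O(1/\Phi_d(L,T))$.
\end{IEEEproof}

\subsection{Putting it together}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:info} and \ref{lem:partition} give
$K/4-o(N)\le O(E/\Phi_d(L,T))+O(E/m^2)$. Since $\Phi_d(L,T)\le L=O(m^2)$, it
follows that $E=\Omega(N\Phi_d(L,T))$.

Now let the circuit be the decoder. Each output depends on at most $D=(2d)^T$
inputs. Call an input \emph{heavy} if more than $D'=4D\log|\mathcal Y|$
outputs depend on it. There are at most $KD/D'$ heavy inputs, so their joint
entropy is at most $K/4$. Call an output \emph{loose} in an outcome if the
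values of the heavy inputs do not determine it.

The message is specified by the heavy inputs, one bit saying whether decoding
succeeds, and then either the loose outputs or, on failure, all $K$ bits.
Comparing entropies gives
\[
\sum_{j=1}^K\Pr(\text{success, and output $j$ is loose})
\ge K-K/4-1-fK\ge K/4-1 .
\]
Suppose that decoding succeeds and output $j$ is loose. By changing only the
non-heavy inputs on which it depends, we can make it wrong, and this alters at
most $DD'$ outputs. By \eqref{eq:change}, the $j$th term is at most $w^{-D}$
times the probability that bit $j$ is wrong and at most $DD'$ bits are wrong.
Summing gives $K/4-1\le w^{-D}DD'f$. Hence $2^L=O(D^2w^{-D})$, so
$D=\Omega(L)$ and $T=\Omega(\log L)$.
\end{IEEEproof}

\section{The Energy-Time Tradeoff}\label{sec:tight}

\subsection{Tight results}

\begin{cor}\label{cor:tight}
Let all transition probabilities of $W$ be positive, as for a binary symmetric
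channel with crossover probability in $(0,1/2)$. Let $d\in\{2,3\}$, $0<R<C$,
$0<c<\Ebz(R)$ and $f\in[2^{-cN},1/2]$. The following hold for encoders and for
decoders of $(N,R,f)$-schemes, and for both average and worst-case energy.
\begin{enumerate}
\item With at most $T\ge A\log L$ cycles, the least energy is
$\Theta(N\Phi_d(L,T))$.
\item With no limit on time, the least energy is $\Theta(NL^{1/d}/\log L)$. It
is reached in volume $O(N)$ and $L^{1/d+\varepsilon}$ cycles, for any fixed
$\varepsilon>0$. Reaching it up to a constant factor requires
$L^{1/d+\Omega(1)}$ cycles.
\item For $\gamma\ge1$, energy at most $\gamma NL^{1/d}$ requires
$\Omega(L^{1/d}/\gamma^{d-1})$ cycles.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The first part is Theorems~\ref{thm:upper} and \ref{thm:lower}. By
\eqref{eq:phi}, $\Phi_d(L,T)=\Omega(L^{1/d}/\log L)$ for all $T$, and this
order is attained exactly when $\log(T/L^{1/d})=\Omega(\log L)$. This gives
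the second part. For the third, either $T\ge L^{1/d}$, or
Theorem~\ref{thm:lower} gives $(L/T)^{1/(d-1)}=O(\gamma L^{1/d})$.
\end{IEEEproof}

For $d=3$, the third part is the time bound conjectured in \cite{blake}, for
these channels. Energy is always $O(VT)$, so that part remains true when
energy is defined as $VT$. Our three-dimensional circuits do not use the
circuit-folding assumption of \cite{blake}.

\subsection{Limitations of this result}

The results are asymptotic, the constants are very large, and the codes are
shown to exist by random choice. The factor $\log L$ is gained only when idle
cells are free. If leakage makes every cell cost a fixed amount per cycle,
energy is proportional to $VT$ and the bounds of \cite{bk} apply. Our lower
bound needs positive transition probabilities, so it does not cover erasure
channels. It also needs a separate node for each input and output symbol.

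\section{Conclusion}

For binary symmetric channels, and error probabilities within the
Blokh--Zyablov exponent, we have found the switching energy of fully parallel
encoding and decoding up to constant factors, in two and three dimensions.
Energy falls polynomially with time until $T=L^{1/d}$. It then falls by a
further factor of order $\log L$, and by no more. Two questions remain.
\begin{itemize}
\item Can the same energy be reached with the random-coding exponent in place
of the Blokh--Zyablov exponent?
\item How does the constant in $\Theta(NL^{1/d}/\log L)$ grow as the rate
approaches capacity?
\end{itemize}

\end{document}
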